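\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newcommand{\CEA}{\mathrm{CEA}}
\newcommand{\CEL}{\mathrm{CEL}}
\newcommand{\LF}{\mathrm{LF}}
\newcommand{\Ex}{\mathbb E}

\title{The Enforcement Cost of Claims Rules under Sequential Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An authority divides an estate among risk-neutral claimants whose claims are private. It audits in rounds, correcting and fining the overstatements it exposes. Audits may fail, independently and at rates that do not depend on the true claim, but they never reject a valid claim. We prove that a rule can be made truthful against coalitions with side payments if and only if raising one claim never raises another claimant's award. For every such rule that pays certified amounts in full, we find the exact minimum audit cost at every profile: it is just the cost of deterring a lone liar. With perfect audits and a common audit cost and sanction, constrained equal awards (CEA) is the \emph{most} expensive of these rules, and constrained equal losses is the cheapest order-preserving one. With a smooth technology common to all claims, unrestricted claim sizes, and at least three claimants, a profilewise cheapest rule exists for every estate only if CEA or priority to the largest claims is such a rule. Among continuous methods that treat equals equally on the canonical domain, technologies that vary with claim size strictly select exactly the consistent and claims-monotone ones.
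\end{abstract}

\section{Introduction}

A claims rule shares an estate that cannot cover all the claims on it \citep{ONeill1982,Thomson2019}. If claims are private information, the rule must also be enforced, and some rules need more auditing than others. \citet{Ertemel2026} proposes choosing among rules on this ground. That paper shows that, with two claim levels and perfect simultaneous audits, constrained equal awards is the unique cheapest rule among those that treat equals equally. It leaves open what happens with richer claims, heterogeneous sanctions, and adaptive or imperfect audits.

Three rules will be prominent. For claims $c$ whose sum exceeds the estate $E$, the constrained equal awards rule (CEA) and the constrained equal losses rule (CEL) pay
\[
 \min\{c_i,\lambda\}\qquad\text{and}\qquad\max\{c_i-\beta,0\},
\]
respectively, with $\lambda$ and $\beta$ chosen to exhaust $E$. The largest-first rule (LF) pays claims in decreasing order of size until nothing is left. Each of these is \emph{cross-monotone}: raising one claim never raises another claimant's award. So are the proportional, Talmud, and random arrival rules.

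What does it cost to enforce such a rule? The difficulty is that money recovered from one liar passes to the other claimants. It may pass to a second liar, who was audited too lightly for the larger award. A claimant may also misreport in order to direct audits at a rival. An understatement can serve this purpose, and no audit will detect it.

We allow any set of claim levels and let the authority audit in rounds. Detection may be imperfect. Sanctions and detection technologies may vary with the claimant and her report, but not with her true claim, and audit failures are independent. Valid claims are never rejected. Exposed claims are corrected to their true values, and the rule is applied to the corrected record. Claims may include a certified component, which is zero in the canonical model.

Our main result, Theorem~\ref{thm:main}, identifies the enforceable rules and gives their cost. Truthful reporting can be made optimal for every coalition of risk-neutral claimants, with side payments and whatever outsiders report, if and only if the rule is cross-monotone. If the rule also pays certified components in full, its minimum cost at each profile is $\sum_iT_i(z_i)$. Here $z_i$ is the uncertified part of $i$'s award, and $T_i(z)$ is the cost of deterring one person from fraudulently collecting $z$. Protection against other liars, and against collusion, thus costs nothing extra.

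The formula changes the comparison of rules. Suppose the same sanction and technology apply to all claims, so that $T_i=T$. Under perfect audits $T$ is strictly concave. Then CEA is the most expensive rule covered by the formula, LF is the cheapest, and CEL is the cheapest that preserves the order of awards and losses. CEA is cheapest when $T$ is convex, which requires the expected cost of exposing a fraud to be infinite. If $T$ is smooth but neither convex nor concave, and there are at least three claimants with unrestricted claims, then for some estate no rule is cheapest at all profiles (Theorem~\ref{thm:two}). If the technology may depend on claim size, the continuous methods with equal treatment that can be strictly selected on the canonical domain are exactly the consistent and claims-monotone ones (Theorem~\ref{thm:young}). CEA keeps one distinction. Under perfect audits with a common cost and sanction, it is the only rule paying certified components whose minimum cost can be reached in a single round (Theorem~\ref{thm:one}).

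Our lower bound adapts the argument of \citet{Ertemel2026}; the contribution is a policy that attains it, and the classification that follows. \citet{ZumerEtAl2026} also compare claims rules under private claims, but deter lying with linear litigation costs in place of audits. \citet{DaganSerranoVolij1999} implement taxation methods when agents have information about one another's incomes. Costly verification is studied by \citet{Townsend1979}, \citet{BorderSobel1987}, and \citet{BenPorathDekelLipman2014}, and imperfect verification by \citet{ErlansonKleiner2020} and \citet{BallKattwinkel2025}. \citet{EstornellEtAl2021} analyze audits in top-$k$ allocation, where exposing one agent benefits another. The idea of verifying, recomputing, and verifying again appears in \citet{FotakisEtAl2015}, who exclude detected liars and seek approximately optimal welfare. Our policy combines it with a monotone iteration like that of \citet{MoulinShenker2001} and with independent uniform thresholds as in \citet{KempeKleinbergTardos2003}. To compare rules we use the known Lorenz extremality of CEA and CEL \citep{BosmansLauwers2011,TewariTewari2026} and the representation of consistent methods by \citet{Young1987}.

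The intuition is as follows. Whenever a claimant's provisional award rises, the authority raises her cumulative chance of exposure just enough for the expected sanction to cancel the expected proceeds of undetected fraud. Her payoff then comes only from outcomes in which her recorded claim is valid. Overstating does not help in those outcomes, because it lowers the other awards and so shields other liars. Understating does cause more liars to be caught. But a liar's expected proceeds equal her expected sanction, so in expectation she then takes more from the estate, which leaves less for those who understated.

\section{Model}

There are claimants $N=\{1,\ldots,n\}$, $n\ge2$. True claims $c_i$ and reports $r_i$ lie in a set $\mathcal C\subseteq[L,\infty)$ that contains the certified component $L\ge0$. The estate is $E>nL$, and $R\equiv E-nL$. The canonical domain is $\mathcal C=[0,\infty)$, and the domain of \citet{Ertemel2026} is $\mathcal C=\{L,H\}$. A profile $r$ has \emph{increments} $d_i\equiv r_i-L$, and it is \emph{scarce} if $\sum_ir_i>E$.

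A \emph{rule} is a map $F:\mathcal C^n\to\mathbb R^n$ with $0\le F_i(r)\le r_i$ and $\sum_iF_i(r)=\min\{E,\sum_ir_i\}$. Neither equal treatment nor continuity is assumed. A rule is \emph{protective} if $F_i(r)\ge L$ for all $i$ and $r$, which is automatic when $L=0$. It is \emph{order preserving} if $r_i\ge r_j$ implies $0\le F_i(r)-F_j(r)\le r_i-r_j$. It is \emph{cross-monotone} if
\begin{equation}\label{eq:cross}
 y'\le y\ \text{ and }\ y'_i=y_i\quad\Longrightarrow\quad F_i(y')\ge F_i(y).
\end{equation}
This property is also known as others-oriented claims monotonicity \citep{Thomson2003}. Write $x^+=\max\{x,0\}$ and
\[
 z_i^F(r)\equiv(F_i(r)-L)^+,\qquad
 Z(r)\equiv\Bigl\{z:\ 0\le z\le d,\ \ \textstyle\sum_iz_i=\min\{R,\sum_id_i\}\Bigr\}.
\]

When $L>0$, each named rule is understood to pay $L$ to everyone and then divide $R$ according to the increments. This convention does not alter CEA. At a scarce profile,
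\[
 z_i^{\CEA}=\min\{d_i,\lambda\},\qquad z_i^{\CEL}=(d_i-\beta)^+ .
\]
The \emph{priority rule} for an ordering of $N$ has $z_i=\min\{d_i,(R-\sum_{j\text{ ahead of }i}d_j)^+\}$. LF uses this formula with claimants ordered by decreasing report and ties broken by index. Raising another claimant's report weakly lowers $\lambda$, raises $\beta$, and raises the sum of increments ahead of $i$. Hence all these rules are cross-monotone.

Verification is described by a \emph{technology}. For each claimant $i$ and report $r_i$, it specifies a sanction $p_i=p_i(r_i)>0$ and the distribution function $G_i=G_i(\cdot\mid r_i)$ of an \emph{exposure cost} $\tau_i\in(0,\infty)$. Exposure costs are drawn independently after reports are made, and nobody observes them. An overstatement $r_i>c_i$ is \emph{exposed} once cumulative audit spending on $i$ reaches $\tau_i$. The authority then learns $c_i$, enters it in the record in place of $r_i$, and collects $p_i$, which is not added to the estate. In all other cases spending reveals nothing. In particular, understatements go undetected. The technology is \emph{uniform} if $p_i$ and $G_i$ depend on neither $i$ nor $r_i$. \emph{Perfect audits} are the uniform technology in which $\tau_i$ equals a constant $\kappa$.

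The authority commits to an \emph{audit policy} $\alpha$. In each of finitely many rounds, the policy chooses further spending on each claim as a function of the reports, a private random draw, and the findings so far. The rule is then applied to the final record. Let $u_i(r)$ be $i$'s expected award less her expected sanction, with the true profile $c$ suppressed. The policy is \emph{collusion-proof} for $F$ if
\begin{equation}\label{eq:cp}
 \sum_{i\in S}u_i(r)\le\sum_{i\in S}u_i(c_S,r_{-S})
 \qquad\text{for all }c,r\in\mathcal C^n\text{ and }S\subseteq N.
\end{equation}
It is \emph{dominant-strategy incentive compatible} (DSIC) if \eqref{eq:cp} holds for singletons $S$. It is \emph{ex post incentive compatible} if \eqref{eq:cp} holds for singletons whenever $r_{-S}=c_{-S}$.

Cost is measured under truthful reporting. Let $t_i$ be the random total spent on $i$ at reports $r$ when nothing is ever exposed, and let $N_\alpha(r)\equiv\sum_i\Ex t_i$. The \emph{enforcement cost} of $F$ is
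\[
 A_F(r)\equiv\inf\{N_\alpha(r):\ \alpha\text{ is collusion-proof for }F\},
\]
which is infinite if there is no such policy. The next definition adapts that of \citet{Ertemel2026}.

\begin{definition}[Audit-minimality]
A rule $F$ is \emph{audit-minimal} if $A_F(r)\le A_{F'}(r)$ for all rules $F'$ and profiles $r$. The technology \emph{strictly selects} $F$ if, in addition, the inequality is strict whenever $F'(r)\ne F(r)$.
\end{definition}

The least expected spending that exposes an overstatement with probability $q\in[0,1)$ is
\[
 K_i(q)\equiv\min\{\Ex t:\ t\ge0\text{ is a random variable with }\Ex G_i(t)\ge q\}.
\]
The minimum is attained, the constraint binds, and $K_i$ is convex, continuous, and strictly increasing, with $K_i(0)=0$.\footnote{A minimizing sequence of laws has bounded means, so a subsequence converges weakly. The limit is feasible because $G_i$ is bounded and upper semicontinuous, and optimal because the mean is lower semicontinuous. Since $G_i(0)=0$, attainment gives $K_i(q)>0$ for $q>0$. Mixing lotteries gives convexity, and mixing with $t=0$ shows that the constraint binds. The remaining properties follow from convexity and $K_i(0)=0$.} A fraud worth $z$ breaks even when $q=z/(z+p_i)$. Accordingly, define
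\[
 T_i(z)\equiv K_i\Bigl(\frac{z}{z+p_i}\Bigr),\qquad \Gamma_r(z)\equiv\sum_{i\in N}T_i(z_i),
\]
where $T_i$ is computed at the report $r_i$. Perfect audits give $T(z)=\kappa z/(z+p)$. If $G$ is continuous, strictly increasing, and concave, Jensen's inequality gives $K=G^{-1}$. For example, exponential detection, $G(t)=1-e^{-t}$, gives $T(z)=\log(1+z/p)$. The technology $G(t)=1-(1+t)^{-a}$ gives $T(z)=(1+z/p)^{1/a}-1$, which is strictly concave for $a>1$ and strictly convex for $a<1$.

\section{Results}

\begin{lemma}[Spending floor]\label{lem:floor}
If $\alpha$ is ex post incentive compatible for $F$, then for every $r$ and $i$, with $z=z_i^F(r)$,
\[
 \Ex G_i(t_i)\ge\frac{z}{z+p_i}\qquad\text{and}\qquad\Ex t_i\ge T_i(z).
\]
In particular, $N_\alpha(r)\ge\Gamma_r(z^F(r))$.
\end{lemma}

\begin{proof}
We may assume $z>0$, so that $r_i>L$. Let the true profile be $c=(L,r_{-i})$. Only $i$ can be exposed at reports $r$, and until then the policy acts as it does when nothing is found. She is therefore exposed with probability $q=\Ex G_i(t_i)$. She nets $F_i(c)-p_i$ if exposed and $F_i(r)$ otherwise, while the truth pays $F_i(c)\le L$. Hence $qp_i\ge(1-q)(F_i(r)-F_i(c))\ge(1-q)z$. The bound on $\Ex t_i$ follows from the definition of $K_i$.
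\end{proof}

We now construct the policy. Let $F$ be cross-monotone. Put $b=L$ if $F$ is protective and $b=0$ otherwise, so that every award is at least $b$. The \emph{target} of claimant $i$ at a record $y$ is
\[
 \theta_i(y)\equiv\frac{F_i(y)-b}{F_i(y)-b+p_i(y_i)}.
\]
Targets inherit property \eqref{eq:cross}. Thus correcting other claims can only raise the target of an unexposed claimant.

Given reports $r$, the authority makes the following draws independently for each $i$. It sets $q_i^0=\theta_i(r)$ and draws $t_i^0$ from a lottery attaining $K_i(q_i^0)$. It fixes $\bar t_i$ with $G_i(\bar t_i)>E/(E+p_i)$ and sets $t_i^1=\max\{t_i^0,\bar t_i\}$. The number $q_i^1=\Ex G_i(t_i^1)$ then exceeds every target that $i$ can have while unexposed. Finally, it draws an independent $V_i$ uniformly from $(0,1)$.

\begin{definition}[Audit cascade]
In the first round, spend $t_i^0$ on each claimant $i$. In a later round that begins with record $y$, bring cumulative spending up to $t_i^1$ on each unexposed $i$ for whom $q_i^0+(q_i^1-q_i^0)V_i<\theta_i(y)$. Stop after the first round in which nobody is exposed.
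\end{definition}

The outcome of the cascade has a simple description. Define
\[
 U_i\equiv
 \begin{cases}
  q_i^0V_i&\text{if }\tau_i\le t_i^0,\\
  q_i^0+(q_i^1-q_i^0)V_i&\text{if }t_i^0<\tau_i\le t_i^1,\\
  q_i^1+(1-q_i^1)V_i&\text{if }t_i^1<\tau_i.
 \end{cases}
\]
The three cases have probabilities $q_i^0$, $q_i^1-q_i^0$, and $1-q_i^1$, and they are independent of $V_i$. So the $U_i$ are independent and uniform on $(0,1)$. Almost surely, the successive records satisfy $y^0=r$ and
\begin{equation}\label{eq:rec}
 y_i^{k+1}=
 \begin{cases}
  c_i&\text{if }y_i^k>c_i\text{ and }U_i<\theta_i(y^k),\\
  y_i^k&\text{otherwise.}
 \end{cases}
\end{equation}
The law of $U$ does not depend on $r$. We may therefore compare report profiles by running \eqref{eq:rec} for all of them with the same $U$. Fix $c$, and let $Y(r)$ be the final record. Write $r'\preceq r$ if, for each $i$, either $r_i'=r_i$ or $r_i'\le\min\{r_i,c_i\}$.

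\begin{lemma}[Record comparison]\label{lem:compare}
For every $U$, if $r'\preceq r$, then $Y(r')\le Y(r)$.
\end{lemma}

\begin{proof}
Let $Y'=Y(r')$, and let $y^0,y^1,\ldots$ be the records generated by $r$. We show by induction that $Y'\le y^k$. For $k=0$ we have $Y'\le r'\le r$. Suppose $Y'\le y^k$, and let $i$ be exposed at the next step, so that $y_i^k=r_i>c_i$ and $U_i<\theta_i(y^k)$. If $Y_i'>c_i$, then $Y_i'=r_i'=r_i$. Cross-monotonicity gives $\theta_i(Y')\ge\theta_i(y^k)>U_i$, so the run from $r'$ could not have stopped at $Y'$. Hence $Y_i'\le c_i=y_i^{k+1}$.
\end{proof}

Let $I_i(r)$ be the indicator of the event $Y_i(r)\le c_i$, in which $i$'s final recorded claim is valid.

\begin{lemma}[Break-even identity]\label{lem:even}
For every $r$ and $i$,
\begin{equation}\label{eq:even}
 u_i(r)=b+\Ex\bigl[I_i(r)\,\bigl(F_i(Y(r))-b\bigr)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
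If $r_i\le c_i$, then $I_i(r)=1$ and there is no sanction, so \eqref{eq:even} holds. Let $r_i>c_i$. Now $I_i(r)$ indicates exposure, and \eqref{eq:even} is equivalent to
\begin{equation}\label{eq:cancel}
 \Ex\bigl[(1-I_i(r))\bigl(F_i(Y(r))-b\bigr)\bigr]=p_i\,\Ex I_i(r).
\end{equation}
Condition on $U_{-i}$. Run \eqref{eq:rec} with $i$ exempt from exposure, and let $X$ be the final record. It does not depend on $U_i$. Along this run, $i$'s target rises weakly to $\theta\equiv\theta_i(X)$. The actual run agrees with it until $i$ is exposed. If $U_i\ge\theta$, she is never exposed and $Y(r)=X$. If $U_i<\theta$, she is exposed, at the latest in a round that begins with $X$. Since $U_i$ is uniform and independent of $U_{-i}$, the two sides of \eqref{eq:cancel} have conditional values $(1-\theta)(F_i(X)-b)$ and $p_i\theta$. These are equal by the definition of the target.
\end{proof}

\begin{theorem}[Enforceability and exact cost]\label{thm:main}
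Fix any claim set and technology. A rule $F$ has a collusion-proof audit policy if and only if it is cross-monotone, and in that case the cascade is such a policy. If $F$ is also protective, then at every profile $r$,
\begin{equation}\label{eq:cost}
 A_F(r)=\sum_{i\in N}T_i\bigl(F_i(r)-L\bigr).
\end{equation}
For such a rule the cascade attains \eqref{eq:cost} at all profiles at once, and no ex post incentive compatible policy has lower expected spending on any claimant at any truthful profile.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose $F$ has a collusion-proof policy. Let $r'$ be obtained from $r$ by lowering one report $r_i$, and let $j\ne i$. If $r'$ is not scarce, then $F_j(r')=r_j\ge F_j(r)$. Otherwise both profiles are scarce. Let $r$ be the true profile, and let the coalition $N\setminus\{j\}$ deviate to $r'$. Nobody can be exposed, so \eqref{eq:cp} reads $E-F_j(r')\le E-F_j(r)$. Lowering reports one at a time gives \eqref{eq:cross}.

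\emph{Sufficiency.} Let $F$ be cross-monotone, use the cascade, and fix $c$. Let $g_j(r)\equiv\Ex F_j(Y(r))$ be $j$'s expected award before sanctions. We first prove that, whenever $r'\preceq r$,
\begin{align}
 u_j(r')&\ge u_j(r)&&\text{if }\min\{r_j',c_j\}=\min\{r_j,c_j\},\label{eq:net}\\
 g_j(r')&\ge g_j(r)&&\text{if }r_j'=r_j.\label{eq:gross}
\end{align}
For \eqref{eq:net}, compare the integrands in \eqref{eq:even}, both of which are nonnegative. When $I_j(r)=1$, Lemma~\ref{lem:compare} gives
\[
 \min\{r_j',c_j\}\le Y_j(r')\le Y_j(r)=\min\{r_j,c_j\}.
\]
Thus $Y_j(r')=Y_j(r)$ and $I_j(r')=1$. Since $Y(r')\le Y(r)$, cross-monotonicity gives $F_j(Y(r'))\ge F_j(Y(r))$, which proves \eqref{eq:net}. For \eqref{eq:gross}, note that $g_j=u_j$ if $r_j\le c_j$, and that $g_j=u_j+p_j\Ex I_j$ otherwise. The claim follows from \eqref{eq:net} and from $I_j(r')\ge I_j(r)$, which holds by Lemma~\ref{lem:compare}.

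Now take any $S$ and $r$, and let $r^*=(c_S,r_{-S})$. Define $r'$ by $r_i'=\min\{r_i,c_i\}$ for $i\in S$ and $r_j'=r_j$ for $j\notin S$. Then $r'\preceq r$ and $r'\preceq r^*$, and no member of $S$ is sanctioned under $r'$ or $r^*$. Therefore
\begin{align*}
 \sum_{i\in S}u_i(r)\le\sum_{i\in S}u_i(r')
 &=\Ex\min\Bigl\{E,\sum_{k\in N}Y_k(r')\Bigr\}-\sum_{j\notin S}g_j(r')\\
 &\le\Ex\min\Bigl\{E,\sum_{k\in N}Y_k(r^*)\Bigr\}-\sum_{j\notin S}g_j(r^*)
 =\sum_{i\in S}u_i(r^*).
\end{align*}
The first inequality is \eqref{eq:net}. The second applies Lemma~\ref{lem:compare} and \eqref{eq:gross} to $r'\preceq r^*$. This proves \eqref{eq:cp}.

\emph{Cost.} When nothing is exposed, the cascade ends after one round, with expected spending $K_i(\theta_i(r))$ on $i$. For protective $F$ this equals $T_i(F_i(r)-L)$, the bound in Lemma~\ref{lem:floor}.
\end{proof}

Two simpler responses to a detected lie both fail. Take CEL with perfect audits, $L=0$, $E=4$, $p=1$, and true claims $(1,4,0)$. Let first-round audit probabilities be at the floor. At reports $(8,4,2)$ the awards are $(4,0,0)$, so only claimant 1 is audited, with probability $4/5$. Exposing her gives the record $(1,4,2)$, with awards $(0,3,1)$. If auditing stops there, claimant 3 profits from a fabricated claim. Suppose instead that any exposure leads to an audit of everyone, and let claimants 2 and 3 report $4$ and $2$. A truthful claimant 1 receives $1/2$ when claimant 3 is exposed, which has probability $1/2$, so she expects $1/4$. By reporting $8$ she can provoke the general audit, and she expects $\frac15\cdot4+\frac45(\frac12-1)=\frac25$. Under the cascade, the same lie yields only $\frac15\cdot4+\frac45(\frac14-1)=\frac15$.

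We next choose the rule. For any rule $F$, we have $0\le z^F(r)\le d$ and $\sum_iz_i^F(r)\ge\min\{R,\sum_id_i\}$, with strict inequality exactly when some award is below $L$. Scaling $z^F(r)$ down therefore gives a point $\tilde z^F(r)\in Z(r)$. By Lemma~\ref{lem:floor},
\begin{equation}\label{eq:scale}
 A_F(r)\ge\Gamma_r(\tilde z^F(r)),\qquad\text{strictly if }F_i(r)<L\text{ for some }i.
\end{equation}

\begin{lemma}[Selection criterion]\label{lem:select}
For each $r$ and $z\in Z(r)$, some protective cross-monotone rule $F$ has $z^F(r)=z$. A rule $F$ is audit-minimal if and only if it is protective and cross-monotone and $z^F(r)$ minimizes $\Gamma_r$ over $Z(r)$ for every $r$.
\end{lemma}

\begin{proof}
An extreme point of $Z(r)$ has at most one coordinate strictly between its bounds, so it is the outcome of a priority rule. Hence $z$ is the outcome at $r$ of a fixed weighted average of priority rules, and this average is protective and cross-monotone. By \eqref{eq:cost} and \eqref{eq:scale}, the least value of $A_{F'}(r)$ over all rules $F'$ is $\min_{Z(r)}\Gamma_r$. A rule attaining this value everywhere has finite cost, so it is cross-monotone, and it is protective by \eqref{eq:scale}. Both directions now follow from \eqref{eq:cost}.
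\end{proof}

Since Lemma~\ref{lem:floor} uses only ex post incentives, an audit-minimal rule remains cheapest when its competitors need only be DSIC or ex post incentive compatible.

\begin{theorem}[Rule selection under a uniform technology]\label{thm:two}
Let the technology be uniform, with cost function $T$.
\begin{enumerate}[label=(\alph*)]
 \item\label{it:convex} If $T$ is convex, CEA is audit-minimal. If $T$ is strictly convex, CEA is strictly selected.
 \item\label{it:concave} If $T$ is concave, LF is audit-minimal. Moreover, at every $r$,
 \begin{align*}
  A_{\CEL}(r)&\le A_F(r)&&\text{for every order-preserving }F,\\
  A_F(r)&\le A_{\CEA}(r)&&\text{for every protective cross-monotone }F.
 \end{align*}
 If $T$ is strictly concave, each inequality is strict when the two rules differ at $r$, and every audit-minimal rule pays a rearrangement of the LF awards.
 \item\label{it:none} Let $n\ge3$ and $\mathcal C=[L,\infty)$. If $T$ is continuously differentiable on $(0,\infty)$ and is neither convex nor concave, then for some estate no rule is audit-minimal.
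\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts \ref{it:convex} and \ref{it:concave}.} For vectors with equal sums, $x$ \emph{majorizes} $z$ if, for each $k$, the $k$ largest entries of $x$ sum to at least as much as those of $z$. Equivalently, $\sum_i\min\{x_i,s\}\le\sum_i\min\{z_i,s\}$ for all $s$. In that case $\sum_iT(x_i)\ge\sum_iT(z_i)$ for convex $T$. The inequality is strict if $T$ is strictly convex and $x$ is not a rearrangement of $z$, and it is reversed for concave $T$ \citep{MarshallOlkinArnold2011}.

If $r$ is not scarce, $Z(r)$ is a single point. Let $r$ be scarce and $z\in Z(r)$. We verify three known comparisons.

First, $z$ majorizes $z^{\CEA}$. The sum $\sum_i\min\{z_i^{\CEA},s\}$ equals $\sum_i\min\{d_i,s\}$ for $s\le\lambda$ and equals $R$ for $s\ge\lambda$. In both cases it is at least $\sum_i\min\{z_i,s\}$. If $z$ is a rearrangement of $z^{\CEA}$, then $z_i\le\min\{d_i,\lambda\}$ for all $i$, so $z=z^{\CEA}$.

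Second, $z^{\LF}$ majorizes $z$. Any $k$ entries of $z$ sum to at most the smaller of $R$ and the sum of the $k$ largest increments, and LF attains this bound.

Third, suppose $0\le z_i-z_j\le d_i-d_j$ whenever $d_i\ge d_j$, and label claimants so that $d_1\ge\cdots\ge d_n$. Both $z$ and $z^{\CEL}$ are then nonincreasing. While $z_i^{\CEL}>0$, the difference $z_i^{\CEL}-z_i=(d_i-z_i)-\beta$ is nonincreasing in $i$, and afterwards the difference is nonpositive. The differences sum to zero, so their partial sums are nonnegative. Thus $z^{\CEL}$ majorizes $z$, and it is a rearrangement of $z$ only if the two are equal. The supposition holds for $z=\tilde z^F(r)$ when $F$ is order preserving, because taking positive parts and scaling down preserve order and do not enlarge differences.

Parts \ref{it:convex} and \ref{it:concave} follow from these comparisons together with \eqref{eq:cost} and \eqref{eq:scale}.

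\emph{Part \ref{it:none}.} We construct a family of profiles along which no choice of minimizers is cross-monotone. The derivative $f=T'$ is continuous and not monotone. There are thus three points such that its value at the middle one is strictly above, or strictly below, its values at both others. So for every $m$ in some open interval there are positive $x<y$ and $x'<y'$ with
\[
 f(x)<m<f(y),\qquad f(x')>m>f(y').
\]
Choose such an $m$ for which $f^{-1}(m)$ has empty interior; only countably many levels fail this. Put $a_3=x$, let $a_2$ be the first point after $x'$ at which $f=m$, and fix $m'\in(f(x),m)$. Partition $[x,y]$ by points at which $f\ne m$. Some adjacent points $a_1-\eta<a_1$ of the partition satisfy $f(a_1-\eta)<m<f(a_1)$. If the partition is fine enough, then $a_2-\eta\ge x'$ and, by uniform continuity,
\begin{equation}\label{eq:slopes}
 f>m'\text{ on }[a_1-\eta,a_1],\qquad
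 f>m\text{ on }[a_2-\eta,a_2),\qquad
 f<m'\text{ on }[a_3,a_3+\eta].
\end{equation}

Take $R=a_1+a_2+a_3$, and suppose that $F$ is audit-minimal. For $s\in[0,\eta]$, consider the increments $(a_1,a_2,a_3+s,0,\ldots,0)$. The losses $\ell_i(s)=d_i-z_i^F$ are nonnegative and sum to $s$. By Lemma~\ref{lem:select} they minimize cost. By \eqref{eq:slopes}, moving loss from claimant 3 to claimant 1 lowers cost, so $\ell_3(s)=0$ and $\ell_1(s)+\ell_2(s)=s$. Cross-monotonicity makes $\ell_1$ and $\ell_2$ nondecreasing, and hence Lipschitz. Let $w_i(\ell)=T(a_i)-T(a_i-\ell)$ be the saving from imposing loss $\ell$ on $i$. Then $(\ell_1(s),\ell_2(s))$ attains
\[
 W(s)\equiv\max\{w_1(v_1)+w_2(v_2):\ v_1,v_2\ge0,\ v_1+v_2=s\}.
\]

We have $w_1'(0)>m=w_2'(0)>w_1'(\eta)$. The first inequality gives $\ell_1(s)>0$ for small $s>0$, and so for all $s>0$. The second gives $\ell_2(\eta)>0$. Let $s_0<\eta$ be the largest $s$ with $\ell_2(s)=0$. For $s>s_0$ the maximizer is interior, so
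\[
 \nu(s)\equiv w_1'(\ell_1(s))=w_2'(\ell_2(s))>m,
\]
where the inequality comes from \eqref{eq:slopes}. By continuity, both derivatives equal $m$ at $s_0$. Consequently $\ell_i(s)>\ell_i(s_0)$ for $i=1,2$ and every $s>s_0$.

The function $W=w_1\circ\ell_1+w_2\circ\ell_2$ is Lipschitz, with derivative $\nu$ almost everywhere on $(s_0,\eta)$. The slope $(W(s)-W(s_0))/(s-s_0)$ therefore exceeds $m$ on $(s_0,\eta]$ and tends to $m$ as $s\downarrow s_0$. So it has a smallest maximizer $s_1\in(s_0,\eta]$, and on $(s_0,s_1)$ the function $W$ lies strictly below its chord from $s_0$ to $s_1$. The points
\[
 s'=\ell_1(s_1)+\ell_2(s_0),\qquad s''=\ell_1(s_0)+\ell_2(s_1)
\]
lie in $(s_0,s_1)$ and sum to $s_0+s_1$. Hence $W(s')+W(s'')<W(s_0)+W(s_1)$. But the displayed splits of $s'$ and $s''$ are feasible, and together they save exactly $W(s_0)+W(s_1)$. This contradicts the definition of $W$.
\end{proof}

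Perfect audits and exponential detection fall under part \ref{it:concave}. The case favoring CEA requires fraud that is very hard to expose. If $\Ex\tau_i<\infty$, then $t(1-G(t))\to0$. For any $\varepsilon>0$ and all large $z$, spending $\varepsilon z$ then gives an exposure probability of at least $z/(z+p)$. So $T(z)/z\to0$, and $T$, being strictly increasing, cannot be convex.

The binary domain conceals this contrast. On $\mathcal C=\{L,H\}$, CEA coincides with CEL applied to the increments. Any rule that treats equals equally has $\tilde z^F=z^{\CEA}$ there, so by \eqref{eq:cost} and \eqref{eq:scale} CEA is the cheapest such rule under every technology.

More rules can be selected if the difficulty of an audit depends on the size of the reported claim. Take the canonical domain. A \emph{method} specifies a rule for every estate and every finite set of claimants drawn from an infinite pool. It is \emph{continuous} if awards are jointly continuous in the claims and the estate. It \emph{treats equals equally} if equal claims get equal awards, and it is \emph{claims monotone} if each award is nondecreasing in the recipient's claim. It is \emph{consistent} if, for every subgroup, redividing the members' total award among them leaves their awards unchanged. A technology is \emph{anonymous} if $p_i$ and $G_i$ depend only on $r_i$.

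\begin{theorem}[Enforcement foundation for consistency]\label{thm:young}
On the canonical domain, consider a continuous method that treats equals equally. Some anonymous technology strictly selects it for all populations and estates if and only if it is consistent and claims monotone.
\end{theorem}

\begin{proof}
Suppose the method is strictly selected. It is then cross-monotone. Since the total award is nondecreasing in each claim, it is also claims monotone. By Lemma~\ref{lem:select} and \eqref{eq:cost}, its awards are the unique minimizer of $\Gamma_r$ in every problem. Because $\Gamma_r$ is additive, the awards of any subgroup minimize the corresponding sum in that subgroup's problem. Uniqueness gives consistency.

Conversely, let the method be consistent and claims monotone. \citet[Theorem~1]{Young1987} shows that a continuous, consistent method treating equals equally is parametric. After rescaling the parameter, this means that there is a function $\psi(c,\lambda)$, continuous and nondecreasing in $\lambda\in[1,2]$, with $\psi(c,1)=0$ and $\psi(c,2)=c$, such that the awards at any scarce $r$ are $\psi(r_i,\lambda)$ for a common $\lambda$.

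The method is cross-monotone. Indeed, let one claim rise. If the original profile is not scarce, the other claimants were already paid in full. If it is scarce, claims monotonicity implies that their total award weakly falls. Their awards all move in the same direction as $\lambda$, so each weakly falls.

Following Young, we obtain an objective by integrating the inverse of $\psi$. Let $h_c(z)=\min\{\lambda:\psi(c,\lambda)\ge z\}$ for $0\le z\le c$, let $h_c(z)=2$ for $z>c$, and put $J_c(z)=\int_0^zh_c$. If $x=\psi(c,\lambda)$, then $h_c<\lambda$ on $[0,x)$ and $h_c>\lambda$ on $(x,c]$. So $x$ uniquely minimizes $J_c(z)-\lambda z$ on $[0,c]$. Summing over claimants shows that the method's awards uniquely minimize $\sum_iJ_{r_i}(z_i)$ over $Z(r)$.

It remains to realize $J_c$ as an audit cost. The map $q\mapsto J_c(q/(1-q))$ is a convex increasing bijection from $[0,1)$ onto $[0,\infty)$. Let $G(\cdot\mid c)$ be its inverse, and set every sanction to $1$. This distribution function is continuous, strictly increasing, and concave. Hence $K_i=G(\cdot\mid r_i)^{-1}$ and $T_i=J_{r_i}$. Strict selection follows from \eqref{eq:cost} and \eqref{eq:scale}.
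\end{proof}

Thus the proportional rule, CEA, CEL, and the Talmud rule are each strictly selected by some anonymous technology. The random arrival rule is enforceable, but it is not consistent, so no anonymous technology strictly selects it.

The policy of \citet{Ertemel2026} needs only one round. It is this feature of CEA that extends to every claim set under perfect audits.

\begin{theorem}[Single-round characterization of CEA]\label{thm:one}
Let audits be perfect and $F$ be protective. A one-round DSIC policy with $N_\alpha(r)=\Gamma_r(z^F(r))$ at every $r$ exists if and only if $F=\CEA$. For CEA this policy can be chosen collusion-proof.
\end{theorem}

\begin{proof}
Suppose such a policy exists. Fix a scarce $r$ and write $z=z^F(r)$. Let $B$ be the random set of claimants on whom at least $\kappa$ is spent, and let $q_i=\Pr(i\in B)$. By Lemma~\ref{lem:floor}, $\Ex t_i\ge\kappa q_i\ge T(z_i)$ for each $i$. The cost assumption forces equality, so $pq_i=(1-q_i)z_i$.

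Let every true claim be $L$. Truthful reporting pays $L$, so DSIC bounds $i$'s expected award at $r$ by $L+pq_i$. Summing over $i$ gives
\begin{equation}\label{eq:oneround}
 \Ex\min\Bigl\{R,\sum_{i\notin B}d_i\Bigr\}\le p\,\Ex|B|.
\end{equation}
The right side equals $\sum_i(1-q_i)z_i=\Ex\sum_{i\notin B}z_i$. Since $\sum_{i\notin B}z_i\le\min\{R,\sum_{i\notin B}d_i\}$ for every $B$, these two quantities are equal almost surely. Take a nonempty $B$ of positive probability. Its members have $z_i>0$, so $\sum_{i\notin B}z_i<R$. The equality then forces $z_i=d_i$ for all $i\notin B$. A claimant who is not paid in full thus belongs to every such $B$. She has the largest $q_i$, and hence the largest award. This property defines the CEA allocation.

Conversely, let $F=\CEA$. Draw a single uniform $U$ and spend $\kappa$ on each $i$ with $U<\theta_i(r)$. This policy has the required cost. If anyone is audited, each unaudited claimant has less than the largest award, so she is paid in full. Corrections therefore change neither her award nor her target. It follows that the final record is that of \eqref{eq:rec} with every $U_i$ equal to $U$, and Lemma~\ref{lem:compare} applies. An overstating claimant is exposed with probability $\theta_i(r)$ and otherwise receives $F_i(r)$, so \eqref{eq:cancel} and \eqref{eq:even} hold as well. The sufficiency proof of Theorem~\ref{thm:main} uses no other property of the policy.
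\end{proof}

The gain from further rounds can be large. Suppose audits are perfect and every increment is at least $R$. Inequality \eqref{eq:oneround} holds for any protective rule and any one-round DSIC policy. Its left side is $R\Pr(B\ne N)\ge R(1-\Ex|B|/n)$, so at least $nR/(R+np)$ audits are needed in expectation. If the largest increment exceeds all others by at least $R$, CEL with the cascade needs only $R/(R+p)$. The ratio of these numbers tends to $n$ as $p/R\to0$.

Finally, the results carry over to expected cost. For a prior $\mu$ on $\mathcal C^n$ with finite support, let $C_F(\mu)$ be the infimum of $\Ex_{c\sim\mu}N_\alpha(c)$ over the policies that are collusion-proof for $F$.

\begin{corollary}[Cost under any prior]
If $F$ is protective and cross-monotone, then $C_F(\mu)=\Ex_{c\sim\mu}\Gamma_c(z^F(c))$, and the cascade attains this value without knowledge of $\mu$. A rule minimizes expected cost for every such prior if and only if it is audit-minimal.
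\end{corollary}

\begin{proof}
The first statement holds because the cascade attains \eqref{eq:cost} at all profiles at once. By Lemma~\ref{lem:select} it applies to any audit-minimal $F$, so $C_F(\mu)=\Ex_\mu A_F\le\Ex_\mu A_{F'}\le C_{F'}(\mu)$ for every rule $F'$. For the converse, use priors concentrated on single profiles.
\end{proof}

\section{Conclusion}

Redividing an estate after each correction ties the claimants' incentives together. Sequential audits can separate them again. For every protective cross-monotone rule, the spending needed to deter a lone liar also suffices to deter every coalition, whatever the other claimants report. Enforcement cost is then a sum over individual awards. Under a uniform technology, concave costs favor concentrated awards and convex costs favor equal ones. With perfect audits, CEA is the costliest of these rules, and the only one that gains nothing from a second round.

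When $L>0$, we have not determined the exact cost of rules that underpay certified components, although Lemma~\ref{lem:select} shows that they are never audit-minimal. The nonexistence result in Theorem~\ref{thm:two} concerns collusion-proof enforcement. The analysis also relies on commitment, risk neutrality, and independent audit failures. It does not cover wrongful rejections, or detection that depends on how far a report exceeds the true claim.

\section*{Declaration of generative AI use}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
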